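\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathsf i}
\newcommand{\jj}{\mathsf j}
\newcommand{\Q}{\mathsf Q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{What Comes After Infinite Width?\\ Signal Propagation in Nonlinear and Gated Recurrences\\ at All Polynomial Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian linear recurrence of width $n$, infinite-width theory fails after about $\sqrt n$ steps. We determine when it fails, and what takes its place, for gradients of input-driven $\tanh$ recurrent networks and for linear recurrences with random gates. For $\tanh$, the result covers the whole ordered phase, the whole edge of chaos, and part of the chaotic phase. One asymptotic formula for the signal energy holds at all polynomial depths $t$ and gives three regimes. (i) For $t=o(n)$, the infinite-width prediction is correct. (ii) For $t\sim cn$, it is off by a log-normal factor with explicit parameters. The variance of the logarithm is the feedforward term, linear in $c$, plus a weight-sharing term, quadratic in $c$. (iii) For $t\gg n$, the leading correction is a function of the weight matrix $W$ alone. We identify this function as an explicit weighted sum of the linear signal energies $n^{-1}\|W^l\|_F^2$. The proof passes the depth $n$ at which Gaussian conditioning runs out of randomness. Its main step shows that, at fixed weights, moments of the signal forget its direction to every order in $1/n$.
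\end{abstract}

\section{Introduction}

A recurrent network can learn a long-range dependency only if gradients survive the corresponding number of steps~\cite{bengio}. Infinite-width theory predicts that the squared gradient is multiplied by a constant $\chi$ at each step. It therefore recommends initializing at the \emph{edge of chaos} $\chi=1$, between the ordered phase $\chi<1$ and the chaotic phase $\chi>1$~\cite{molgedey,schoenholz,chen}. At finite width $n$, however, a small error in $\chi$ is raised to the power of the depth $t$.

Two cases are understood precisely. When each layer has its own weight matrix, the error becomes visible at $t\sim cn$, and Hanin and Nica~\cite{haninnica} proved that gradients of ReLU networks are then log-normal. When a single complex Gaussian matrix is iterated linearly, Seleznova~\cite{sel} computed the mean signal energy exactly. It leaves its infinite-width value already at $t\sim c\sqrt n$. That work leaves nonlinear recurrences open, and its experiments with input-free rectifier networks again show growth on the $\sqrt n$ scale. The classical recurrent network combines a shared matrix, a saturating nonlinearity and a stream of inputs. For this model we ask:
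\begin{center}
\emph{At what depth does infinite-width theory fail, and which law replaces it?}
\end{center}

We show that the depth is of order $n$, and we find the law. The difficulty is that rigorous mean-field arguments for shared weights reveal $W$ one matrix--vector product at a time and rely on the randomness that remains~\cite{bolthausen,bayati,reeves}. After $n$ products none remains. Section~\ref{sec:setting} defines the models, and Section~\ref{sec:contrib} lists the results.

\subsection{Problem Setting}\label{sec:setting}

Let $W\in\mathbb R^{n\times n}$ have i.i.d.\ $\N(0,1/n)$ entries. For a gain $g\ge0$ and an input strength $\sigma>0$, consider
\begin{align}
\textbf{Hidden state:}\qquad &z^{(t+1)}=gWh^{(t)}+\sigma x^{(t+1)},\qquad h^{(t+1)}=\phi(z^{(t+1)}),\\
\textbf{Propagated signal:}\qquad &v^{(t+1)}=\gamma(z^{(t+1)},w^{(t+1)})\odot Wv^{(t)}.
\end{align}
The functions $\phi$ and $\gamma$ act coordinatewise. The inputs $x^{(t)}_i$ are i.i.d.\ standard normal, and the gate inputs $w^{(t)}_i$ are i.i.d.\ with any fixed law. Let $q,a,\chi$ satisfy
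\[
q=g^2a+\sigma^2,\qquad a=\E\phi(z)^2,\qquad \chi=\E\gamma(z,w)^2,\qquad z\sim\N(0,q).
\]
We start from $h^{(0)}\sim\N(0,aI)$ and $v^{(0)}\sim\N(0,I)$. All these sources of randomness are independent. We study
\begin{equation}
\textbf{Signal energies:}\qquad Q_{n,t}=\frac1n\|v^{(t)}\|^2,\qquad Z_{n,l}=\frac1n\|W^l\|_F^2 .
\end{equation}
The infinite-width prediction is $Q_{n,t}\approx\chi^t$. The variable $Z_{n,l}$ is the energy of the plain linear recurrence, whose complex version is the subject of~\cite{sel,seldor}. Two special cases are of main interest.
\begin{itemize}
\item \textbf{Gradients of the $\tanh$ network.} Take $\phi=\tanh$ and $\gamma=g\phi'$. Then $v^{(t)}=(\partial h^{(t)}/\partial h^{(0)})v^{(0)}$.
\item \textbf{Gated linear recurrences.} Take $g=0$ and $\gamma=\gamma(w)$, so that the hidden state plays no role. Dropout with a new mask at every step is an example.
\end{itemize}

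All constants in our result are expectations for a single neuron. For $y\in\mathbb R^2$ put
\begin{equation}\label{eq:f}
z=g\sqrt a\,y_1+\sigma x,\qquad f_1=\phi(z)/\sqrt a,\qquad f_2=\gamma(z,w)\,y_2/\sqrt\chi .
\end{equation}
Let $A(s)=\E f_1^2$ and $B(s)=\E f_2^2$ when $y\sim\N(0,\operatorname{diag}(s,1))$. In all other expectations $y$ is standard normal. Define
\[
r=A'(1),\quad b=B'(1),\quad \theta=\frac b{1-r},\quad r_\times=\E[y_1y_2f_1f_2],\quad
\kappa_1=g\,\E\phi'(z),\quad \kappa_2=\frac{\E\gamma}{\sqrt\chi}.
\]
We use three conditions, which Proposition~\ref{prop:models} verifies for the two special cases.
\begin{itemize}
\item[(A1)] $\phi$ is odd and $\gamma(\cdot,w)$ is even. Both extend to bounded holomorphic functions on a strip around the real axis, uniformly in $w$.
\item[(A2)] $a>0$, $\Var\gamma(z,w)>0$, $|r|<1$ and $|r_\times|<1$.
\item[(A3)] For $k=\lceil\log^2n\rceil$, the total variation distance between the laws of $(W,h^{(k)})$ and $(W,h^{(k+1)})$ is $O(n^{-p})$ for every $p$.
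\end{itemize}
Since $\kappa_j=\E[y_jf_j]$ and $\E f_j^2=1$, the Cauchy--Schwarz inequality gives $|\kappa_1|,|\kappa_2|<1$ under (A1) and (A2).

\subsection{Contributions}\label{sec:contrib}
\begin{itemize}
\item \textbf{A finite-width law at all polynomial depths.} Theorem~\ref{thm:main} gives the leading correction to $\log Q_{n,t}$ for nonlinear and gated recurrences, including depths far beyond the width.
\item \textbf{The sharp depth scale and its limit law.} Infinite-width theory holds for $t=o(n)$ and fails at $t\sim cn$, where we obtain a log-normal limit. To our knowledge, this is the first proportional depth--width limit theorem for a nonlinear network with shared weights.
\item \textbf{A formula for the effect of weight sharing.} To order $1/n$, the growth rate of an individual nonlinear network is a linear function of the energies $Z_{n,l}$. At the edge of chaos, this function tells whether the gradients of that network will explode or vanish.
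\end{itemize}

\paragraph{Outline.} The main theorem is in Section~\ref{sec:main}, its three regimes are in Section~\ref{sec:regimes}, and Section~\ref{sec:disc} discusses its scope. Appendix~\ref{app:related} covers related work. Appendices~\ref{app:main} and~\ref{app:models} contain the proofs.

\section{Nonlinear Signal Propagation at Finite Width}\label{sec:main}

With the convention $0^0=1$, define a statistic of the weight matrix,
\begin{equation}\label{eq:Xi}
\Xi_n(W)=n\sum_{l=1}^{\lceil\log^2n\rceil}c_l\,(Z_{n,l}-1),\qquad
c_l=(1-\kappa_2^2)^2\kappa_2^{2l-2}+\theta(1-\kappa_1^2)^2\kappa_1^{2l-2},
\end{equation}
and three constants:
\begin{gather}
\beta=\Var(f_2^2+\theta f_1^2),\qquad
\varsigma^2=2\sum_{m\ge0}\bigl(\kappa_2^{2m}+\theta\kappa_1^{2m}\bigr)^2,\\
\mu=\frac{\theta A''(1)+B''(1)-b^2}{2(1-r^2)}\Var(f_1^2)+\frac{2b}{1-r_\times^2}\E[f_1^2f_2^2]-\frac12\Var(f_2^2).\label{eq:mu}
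\end{gather}
Conditioning on $(z,w)$ shows that $\beta\ge2$.

\begin{theorem}[Signal propagation at polynomial depth]\label{thm:main}
Assume (A1)--(A3). Fix $\alpha\ge1$ and let $n^{1/\alpha}\le t\le n^\alpha$. Then, with probability tending to one,
\begin{equation}\label{eq:main}
\log Q_{n,t}=t\log\chi+\frac tn\Bigl(\mu+\Xi_n(W)+o_P(1)\Bigr)+\sqrt{\frac tn}\;\zeta_{n,t},
\end{equation}
where $(\Xi_n(W),\zeta_{n,t})$ converges in distribution to $\N(0,\varsigma^2)\otimes\N(0,\beta)$.
\end{theorem}

\begin{proposition}[Models covered]\label{prop:models}
Conditions (A1)--(A3) hold, and $\varsigma>0$, in the following cases.
\begin{itemize}
\item[(a)] Gated linear recurrences with any bounded gate of positive variance.
\item[(b)] Gradients of the $\tanh$ network, for $(g,\sigma)$ in an open subset of $(0,\infty)^2$. This set contains every pair with $\chi\le1$ and every pair with $g\le c_0\sigma$, where $c_0>0$ is an absolute constant.
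\end{itemize}
\end{proposition}

On the line $g=c_0\sigma$ we have $\chi\asymp\sigma$ for large $\sigma$, so part (b) also includes strongly chaotic networks.

\begin{remark}[Backpropagation]
Let $\mathcal J=\partial h^{(t)}/\partial h^{(0)}$, and let $u$ be an independent standard Gaussian readout vector. Given the weights, the inputs and $h^{(0)}$, the norms $\|\mathcal J^\top u\|$ and $\|\mathcal Jv^{(0)}\|$ have the same law. The theorem therefore describes backpropagated gradients as well.
\end{remark}

\begin{remark}[Biases]\label{rem:bias}
The sign symmetry in (A1) matters. Suppose the $\tanh$ network has a Gaussian bias vector that is fixed in time. Multiplying its variance by $1+\epsilon/\sqrt n$ changes the law of the network by $O(\epsilon)$ in total variation, but changes $t\log\chi$ by an amount of order $\epsilon t/\sqrt n$. With a bias, the prediction therefore cannot hold locally uniformly in the parameters beyond depth $\sqrt n$.
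\end{remark}

\subsection{Proof Idea}

We condition on only polylogarithmically many products with $W$. For such a \emph{short run}, the Gram matrix of all iterates solves a fixed-point equation $C=\Phi(C)+\mathcal E(C)$. Here $\Phi$ is the infinite-width map, and $\mathcal E$ is a holomorphic random perturbation of size about $n^{-1/2}$.

The main step shows that, at fixed $W$, ratios of moments of late energies do not depend on the initial state. We write the difference of two such ratios as an antisymmetric observable of several copies of the network. We then cut the run into about $\log n$ time windows and multiply $\mathcal E$ by a separate complex parameter in each. If any one parameter is zero, two copies can be exchanged from that window onward, and the observable averages to almost zero. Each parameter may be as large as $n^{1/5}$, so the Schwarz lemma gains a factor $n^{-1/5}$ per window.

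This argument treats a random initial signal. Moments of the energy are polynomials in the signal, so the estimate extends to \emph{every} signal at a polynomial cost, which we can afford. In particular it applies to $v^{(t)}$, however that vector depends on $W$. The hidden state is handled by (A3). We obtain a martingale that describes the whole trajectory, and its drift and variance can be computed from short runs.

\section{Depth--Width Scaling Regimes for $Q_{n,t}$}\label{sec:regimes}

Throughout this section we assume (A1)--(A3).

\subsection{Subcritical Regime: $t=o(n)$}
Both corrections in \eqref{eq:main} vanish, and
\begin{equation}\label{eq:sub}
Q_{n,t}/\chi^t\to1\qquad\text{in probability.}
\end{equation}
Depths below $n^{1/4}$ are treated at the end of Appendix~\ref{app:mart}.

\paragraph{Absence of the $\sqrt n$ scale.} In~\cite{sel}, the breakdown comes from powers $W^l$ with $l$ of order $\sqrt n$. In \eqref{eq:Xi}, the power $W^l$ enters with a weight that decays geometrically in $l$. Gates that vary in time thus suppress long coherent passages through $W$. For a constant gate, which (A2) excludes, $|\kappa_2|=1$ and this decay is lost.

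\subsection{Critical Regime: $t\sim cn$}
For every $c>0$,
\begin{equation}\label{eq:crit}
\log\bigl(Q_{n,t}/\chi^t\bigr)\ \Longrightarrow\ \N\bigl(c\mu,\ c\beta+c^2\varsigma^2\bigr).
\end{equation}
The limit is nondegenerate, so the range in \eqref{eq:sub} is sharp.

\paragraph{Shared and independent weights.} The proof identifies $\mu/n$ and $\beta/n$ as the drift and variance per layer of the same model with independent weight matrices. Weight sharing contributes exactly the term $c^2\varsigma^2$. For dropout with keep probability $\pi\in(0,1)$,
\[
\beta=\frac3\pi-1,\qquad \mu=-\frac\beta2,\qquad \varsigma^2=\frac2{1-\pi^2}.
\]
The first two values are those of Hanin and Nica~\cite{haninnica}. The third diverges as $\pi\to1$, where the model becomes the plain linear recurrence. For the $\tanh$ network at the edge of chaos, $\kappa_1=\kappa_2$ and $\varsigma^2=2(1+\theta)^2/(1-\kappa_1^4)$.

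\subsection{Supercritical Regime: $n\ll t\le n^\alpha$}
The noise from the inputs averages out, and the finite-time growth rate satisfies
\begin{equation}
\frac1t\log Q_{n,t}=\log\chi+\frac{\mu+\Xi_n(W)+o_P(1)}n .
\end{equation}

\paragraph{Instability of critical initialization.} Let $\chi=1$ in either model of Proposition~\ref{prop:models}. With probability tending to one, the signal explodes if $\mu+\Xi_n(W)>0$ and vanishes otherwise. The limiting probability of explosion is $\mathbb P(\N(\mu,\varsigma^2)>0)\in(0,1)$. Both outcomes thus occur at the same hyperparameters, and the weights decide between them before any input is seen.

\section{Discussion}\label{sec:disc}

Weight sharing by itself does not shorten the range of infinite-width theory. In the models studied here, that range has the same order as in feedforward networks. Sharing instead changes how the theory fails. Independent layers accumulate errors diffusively. A shared matrix also makes the same error of order $1/n$ at every step, and this error can be read off from the linear recurrence with the same weights.

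\subsection{Limitations and Future Work}

Our results describe the distribution of the energy. Its expectation may be affected by rare events that we do not control. We assume Gaussian weights, inputs that are independent across neurons and steps, and a sign symmetry that excludes biases and rectifiers. In the part of the chaotic phase outside Proposition~\ref{prop:models}, conditions (A1) and (A2) still hold for $\tanh$, but we have not proved (A3). The crossover to the $\sqrt n$ scale as the gate variance tends to zero also remains open, as does the effect of training.

\appendix

\section{Related Work}\label{app:related}

\subsection{Shared Weights at Infinite Width}
The mean-field theory of the driven network goes back to~\cite{molgedey}. Rigorous treatments of shared Gaussian weights use the conditioning method of~\cite{bolthausen,bayati}. We use this method for short runs, in a Cholesky form similar to that of~\cite{reeves}. The general finite-size bounds of~\cite{han,reeves} reach at most logarithmic depth, and particular message passing algorithms have been followed for polynomially many steps, fewer than $n$~\cite{liwei}.

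Clark~\cite{clark}, following an ansatz of Shen and Hu, argues by a cavity method that a nonlinear network has the covariance of a noisy linear network with the same weights. This gives a heuristic reason for the appearance of $Z_{n,l}$ in \eqref{eq:Xi}. Our proof does not use it.

\subsection{Finite-Width Corrections}
\paragraph{Feedforward networks.} The closest analogue of \eqref{eq:crit} is the theorem of~\cite{haninnica}. Expansions in $1/n$ for general activations are developed in~\cite{roberts,hanin}, and \cite{caesar} computes the resulting shift of the edge of chaos. Our constant $\mu$ comes from a feedforward calculation of this kind.

\paragraph{Recurrent models.} For linear recurrences, \cite{bar} proved signal growth on the $\sqrt n$ scale, \cite{sel} found the exact mean, and \cite{seldor} analyzed higher moments. For nonlinear recurrences, finite-width effects have been studied by field theory~\cite{segadlo}, and the dependence of Lyapunov exponents on the realization of $W$ has been studied numerically~\cite{engelken}.

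Two of our tools have classical origins. Decoupling parameters are a device from cluster expansions~\cite{gj}, and martingales built from transfer operators are standard for products of independent matrices~\cite{bl}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Dividing $\gamma$ by $\sqrt\chi$, we assume $\chi=1$. We write $Q_t=Q_{n,t}$ and set
\[
L=\log n,\qquad k=\lceil L^2\rceil,\qquad J=\lfloor L\rfloor,\qquad K=(J+1)k .
\]
A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$. For a matrix, $|\cdot|$ is the largest modulus of an entry. We write $U=\tO(u)$ if $|U|\le L^{O(1)}u$ outside an event of probability $e^{-cL^4}$. The constants $c>0$ and $\rho<1$ may change from line to line.

Since $Q_t\le(\|\gamma\|_\infty\|W\|)^{2t}Q_0$, fixed moments of the energies at times $O(K)$ are at most $e^{O(L^3)}$. The exceptional events can therefore be dropped from expectations and, by Markov's inequality, from conditional expectations. Inside an expectation, $\log$ denotes a smooth compactly supported function that equals the logarithm near $1$.

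We write $\E_W$ for expectation given $W$, and $\E_{W,h,v}$ for expectation given $W$ when the network starts from $(h,v)$.

\subsection{Short runs and their Gram matrices}

A \emph{run} is a sequence of $O(K)$ matrices $X_t$, each with $n$ rows and at most eight columns, satisfying
\[
X_{t+1}=f^{(t)}(WX_tN_t,\xi_t).
\]
The map $f^{(t)}$ acts row by row, $\xi_t$ is fresh noise with i.i.d.\ rows, and the first matrix is standard Gaussian. The diagonal matrix $N_t$ rescales each column that carries a signal $v$ to norm $\sqrt n$. We need four kinds of runs.
\begin{itemize}
\item[(i)] The \emph{network run} has $f^{(t)}=(f_1,f_2)$ from \eqref{eq:f}. Its first column is $h^{(t)}/\sqrt a$. If $n\nu_t$ is the squared norm of its second column, then $Q_t=\nu_0\nu_1\cdots\nu_t$.
\item[(ii)] The \emph{linear run} has one column, $X_{t+1}=WX_t$.
\item[(iii)] A \emph{concatenation} consists of two runs of these kinds, one after the other. The second starts from a fresh Gaussian matrix.
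\item[(iv)] The \emph{branched run} evolves the hidden state alone from time $-k$ to time $0$, reaching a state $h$. At time $0$ we append standard Gaussian vectors $v,v'$ with coordinatewise correlation $1/2$, and two fresh initial pairs. Four copies of the network then run with independent inputs until time $2K$. Copies 1 and 3 start from $(h,v)$ and $(h,v')$, and copies 2 and 4 start from the fresh pairs. There are seven columns at time $0$ and eight afterwards.
\end{itemize}

Let $\widehat C$ be the Gram matrix with blocks $\widehat C_{st}=X_s^\top X_t/n$. For positive definite $C$, let $R(C)$ be the block upper triangular matrix with $R^\top R=C$ whose diagonal blocks are symmetric positive definite. Block Gram--Schmidt gives
\[
X_t=\sqrt n\sum_{s\le t}E_sR_{st}(\widehat C),
\]
where the columns of the $E_s$ are orthonormal. In degenerate cases we complete $E_t$ and $N_t$ by any fixed rule.

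Put $G_t=\sqrt nWE_t$. The matrix $E_t$ is determined by the initial matrix and $(G_s,\xi_s)_{s<t}$. Given these, $W$ keeps its original law on the orthogonal complement of the earlier $E_s$. Hence the $G_t$ are independent standard Gaussian matrices, independent of the initial matrix and the $\xi_t$. Let $\omega$ denote all these variables together. Define
\[
X_{t+1}(C)=f^{(t)}\Bigl(\sum_{s\le t}G_sR_{st}(C)N_t(C_{tt}),\ \xi_t\Bigr),
\]
keeping the initial matrix unchanged, and let $\Gamma(C)$ be the Gram matrix of this sequence. Then
\[
\widehat C=\Gamma(\widehat C).
\]
This equation determines $\widehat C$ recursively in time. For deterministic real $C$, the matrix $\Gamma(C)$ is an average over $n$ i.i.d.\ rows. Put $\Phi(C)=\E\Gamma(C)$.

\begin{lemma}\label{lem:mean}
The map $\Phi$ has a block diagonal fixed point $C^*$ with eigenvalues bounded away from $0$ and $\infty$. For runs (i)--(iii), $C^*=I$. For run (iv), $|C^*_{tt}-I|=O(\rho^t)$ for $t\ge0$. The map $\Phi$ extends holomorphically to $|C-C^*|<c$, and $\Phi'=\Phi'(C^*)$ has uniformly bounded powers in the norm $|\cdot|$. In run (iv), for $t\ge1$:
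\begin{itemize}
\item[(a)] $|\Phi(C)_{s+1,t+1}|\le\rho|C_{st}|$ for $s\ne t$ and $C$ near $C^*$;
\item[(b)] the map $C_{tt}\mapsto\Phi(C)_{t+1,t+1}$ fixes $I$ and is a contraction near $I$ in a suitable norm.
\end{itemize}
\end{lemma}

\begin{proof}
A row of $(\sum_sG_sR_{st})_t$ has law $\N(0,C)$. Thus $\Phi(C)_{s+1,t+1}$ is a Gaussian integral of bounded dimension that depends only on $C_{ss},C_{st},C_{tt}$. It is holomorphic near any nondegenerate covariance, because the Gaussian density is. By (A1), each $f^{(t)}$ has mean zero under every centered Gaussian law. For $s\ne t$, this block therefore vanishes when $C_{st}=0$. Blocks involving the initial time equal those of $I$. So the recursively defined fixed point is block diagonal, and it equals $I$ in cases (i)--(iii).

In case (iv), the only nonzero correlations are between the two hidden states, and between the two signals, of copies 1 and 3. Since $\phi$ is odd, its Hermite expansion shows that the first correlation is multiplied at each step by a factor of modulus at most $g^2a/q<1$. The second starts at $1/2$ and is multiplied by the mean product of the two gates. That factor has modulus at most $1$ and tends to $\kappa_2^2<1$. This proves the claims about $C^*$.

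By Gaussian integration by parts, $\Phi'$ sends an off-diagonal block $U$ at $(s,t)$ to $D_s^\top UD_t$ at $(s+1,t+1)$, where $(D_t)_{ij}=\E\,\partial_if_j^{(t)}$. Each column of $D_t$ has at most one nonzero entry. It is $\kappa_1$ or $\kappa_2$ for a network step and $1$ for a linear step. This gives (a), and bounded powers off the diagonal.

On a diagonal block equal to $I$, the derivative acts within each copy of the network by
\begin{equation}\label{eq:diag}
(U_{11},U_{12},U_{22})\mapsto(rU_{11},\ r_\times U_{12},\ bU_{11}),
\end{equation}
and multiplies entries between different copies by $\kappa_i\kappa_j$. Its spectral radius is below one, which gives (b). In case (iv), all but boundedly many diagonal steps are therefore contractions. In a linear run the derivative is the identity, and at a fresh start it is zero. Hence the powers of $\Phi'$ are bounded.
\end{proof}

Put $\mathcal E=\Gamma-\Phi$. For a symmetric array of complex numbers $\Lambda_{st}$, let $\Lambda\circ\mathcal E$ have blocks $\Lambda_{st}\mathcal E_{st}$.

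\begin{lemma}\label{lem:fixed}
Outside a set of $\omega$ of probability $e^{-cL^4}$, the following holds for all $|\Lambda|\le n^{2/5}$. The equation
\begin{equation}\label{eq:fixed}
C=\Phi(C)+\Lambda\circ\mathcal E(C)
\end{equation}
has a unique complex symmetric solution in the ball $|C-C^*|\le n^{-1/20}$. The solution is holomorphic in $\Lambda$ and satisfies $|C-C^*|\le L^{O(1)}|\Lambda|n^{-1/2}$. Any point of the ball that solves \eqref{eq:fixed} up to an error $\epsilon$ is within $L^{O(1)}\epsilon$ of it. In particular,
\begin{equation}\label{eq:lin}
\widehat C-C^*=(1-\Phi')^{-1}\mathcal E(C^*)+\tO(n^{-1})=\tO(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
On the polydisc $|C-C^*|\le L^{-20}$, the Schur complement formulas show that $R(C)$ is holomorphic and that $|R(C)-R(C^*)|=O(L^{-16})$. Discard the contribution of every row that contains a Gaussian entry of modulus above $L^2$. With probability $1-e^{-cL^4}$, no row is discarded. In the remaining rows, the arguments of $f^{(t)}$ have imaginary part $o(1)$. The truncated $\Gamma$ is thus an average of i.i.d.\ holomorphic functions bounded by $L^{O(1)}$. By Hoeffding's inequality and a net of cardinality $\exp(L^{O(1)})$, it is uniformly within $\tO(n^{-1/2})$ of its mean $\widetilde\Phi$ on a slightly smaller polydisc.

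At real points, $|\widetilde\Phi-\Phi|\le e^{-cL^4}$. For real $U,V$ with $|U|,|V|\le L^{-20}/4$, apply the two-constants theorem to $\lambda\mapsto(\widetilde\Phi-\Phi)(C^*+U+\lambda V)$ on the upper half of the disc $|\lambda|<3$. It gives the same bound at $\lambda=\sqrt{-1}$, with a smaller $c$. By Cauchy's estimates, $\mathcal E$ and its derivative are then $\tO(n^{-1/2})$ on the ball in the statement.

Since $\Phi'$ shifts time and has bounded powers, $(1-\Phi')^{-1}$ has norm $O(K)$. Equation \eqref{eq:fixed} says that $U=C-C^*$ is a fixed point of
\[
U\mapsto(1-\Phi')^{-1}\bigl[\Lambda\circ\mathcal E(C^*+U)+\Phi(C^*+U)-C^*-\Phi'U\bigr].
\]
This holomorphic map preserves the ball and has Lipschitz constant at most $L^{O(1)}n^{-1/20}\le1/2$ there. The claims about \eqref{eq:fixed} follow. For $\Lambda\equiv1$ the solution is $\widehat C$, and substituting its bound into the last display gives \eqref{eq:lin}.
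\end{proof}

\subsection{Forgetting the direction to all orders}

\begin{proposition}\label{prop:forget}
Let $\psi=\psi(Q_K,Q_{2K})$ be a fixed homogeneous polynomial of degree $p$. Outside an event of negligible probability, for all $k\le t\le n^\alpha$ and $h=h^{(t)}$, the quantity
\[
\sup_{\|v\|^2=n}\Bigl|\E_{W,h,v}[\psi]-\frac{\E_W[\psi]}{\E_W[Q_K^p]}\,\E_{W,h,v}[Q_K^p]\Bigr|
\]
is bounded by a negligible sequence.
\end{proposition}

\begin{proof}
Put
\[
\mathcal D(h,v)=\E_{W,h,v}[\psi]\,\E_W[Q_K^p]-\E_{W,h,v}[Q_K^p]\,\E_W[\psi].
\]
In the branched run, let $Q_t^{(i)}$ be the energy of copy $i$, and put $\psi_i=\psi(1,Q^{(i)}_{2K}/Q^{(i)}_K)$. The copies are independent given $W,h,v,v'$. Hence
\begin{equation}\label{eq:DD}
\E[\mathcal D(h,v)\mathcal D(h,v')]=\E\Psi,\qquad
\Psi=(\psi_1-\psi_2)(\psi_3-\psi_4)\prod_{i=1}^4\bigl(Q_K^{(i)}\bigr)^p .
\end{equation}
Here $\Psi=\Psi(\widehat C)$ is a polynomial in the diagonal entries $\nu_t^{(i)}$. On the ball of Lemma~\ref{lem:fixed}, it is bounded and $L^{O(1)}$-Lipschitz. We first show that $\E\Psi$ is negligible.

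\emph{Step 1: decoupling parameters.} For $1\le j\le J$, let $t_j=(j+1)k\le K$, and call $(t_j-k,t_j]$ the $j$th window. Give a time in the $j$th window the weight $\lambda_j\in\mathbb C$, with $|\lambda_j|\le n^{1/5}$, and give all other times weight $1$. Let $\Lambda_{st}$ be the product of the weights of $s$ and $t$. Let $C(\lambda,\omega)$ be the solution of \eqref{eq:fixed}.

Let $\omega^j$ be obtained from $\omega$ by exchanging copies 1 and 2 in $(G_t,\xi_t)$ for all $t\ge t_j$. These exchanges preserve the law of $\omega$ and generate a group of order $2^J\le n$. So there is an event $\mathcal G$ of probability $1-e^{-cL^4}$, invariant under the group, on which Lemma~\ref{lem:fixed} applies. The function
\[
F(\lambda)=\E\bigl[\Psi(C(\lambda,\omega))\mathbf 1_{\mathcal G}\bigr]
\]
is holomorphic and bounded, and $F(1,\dots,1)-\E\Psi$ is negligible.

\emph{Step 2: $F$ is negligible when some $\lambda_j=0$.} In that case $C=C(\lambda,\omega)$ satisfies $C_{st}=\Phi(C)_{st}$ for all $s$ and all $t$ in the $j$th window. Iterate parts (a) and (b) of Lemma~\ref{lem:mean} across the window. The block rows $t_j-1$ and $t_j$ of $C$ are then within $O(\rho^k)$ of those of the identity matrix, and this error is negligible.

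Let $\Pi$ be the permutation matrix that exchanges copies 1 and 2 at all times $t\ge t_j$. The diagonal blocks of $R$ were chosen symmetric, so $R(\Pi^\top C\Pi)=\Pi^\top R(C)\Pi$. Replacing $(C,\omega)$ by $(\Pi^\top C\Pi,\omega^j)$ therefore leaves $X_t(C)$ unchanged for $t\le t_j$ and exchanges the two copies for $t>t_j$. Thus $\Gamma$ is conjugated by $\Pi$ outside block row and column $t_j$. The same holds for $\Phi$, by taking expectations and continuing analytically.

It follows that $\Pi^\top C\Pi$ solves \eqref{eq:fixed} for $\omega^j$ exactly outside that row and column. In that row and column the term $\mathcal E$ is absent, and both sides are negligibly close to the blocks of $I$. Also, $\Pi^\top C\Pi$ lies in the ball, because $\Pi^\top C^*\Pi-C^*$ is negligible. By Lemma~\ref{lem:fixed}, the difference $C(\lambda,\omega^j)-\Pi^\top C\Pi$ is negligible.

Since $t_j\le K$, conjugation by $\Pi$ exchanges $\psi_1$ and $\psi_2$ and preserves the other factors of $\Psi$, taking $Q_K^{(1)}Q_K^{(2)}$ as one factor. So it changes the sign of $\Psi$. Averaging over $\omega$ proves the claim, uniformly in the other parameters.

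\emph{Step 3: the Schwarz lemma.} For $S\subseteq\{1,\dots,J\}$, let $\lambda^S$ be $\lambda$ with the coordinates in $S$ set to zero. The function
\[
\widetilde F(\lambda)=\sum_S(-1)^{|S|}F(\lambda^S)
\]
vanishes whenever some $\lambda_j=0$. By Step 2 and $2^J\le n$, it differs negligibly from $F$, so it is bounded. The Schwarz lemma in each variable gives $\widetilde F(1,\dots,1)=O(n^{-J/5})$. Hence $\E\Psi$ is negligible.

\emph{Step 4: all signals and all times.} The hidden state does not depend on the signal. So for fixed $(W,h)$, the function $\mathcal D(h,\cdot)$ is a polynomial of degree at most $2p$. Expand it in orthonormal Hermite polynomials. There are $n^{O(1)}$ of them, each bounded by $n^{O(1)}$ on the sphere $\|v\|^2=n$. Correlation $1/2$ multiplies the contribution of degree $d$ by $2^{-d}$. Therefore
\[
\sup_{\|v\|^2=n}\mathcal D(h,v)^2\le n^{O(1)}\E_v\mathcal D(h,v)^2\le n^{O(1)}\,4^p\,\E_{v,v'}[\mathcal D(h,v)\mathcal D(h,v')].
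\]
By \eqref{eq:DD}, the right side has negligible expectation. Moreover $\E_WQ_K^p=1+\tO(n^{-1/2})$. Markov's inequality proves the proposition for $t=k$.

Given $W$, the hidden state is a Markov chain, and a Markov kernel does not increase total variation. By (A3) and the triangle inequality, the laws of $(W,h^{(t)})$ and $(W,h^{(k)})$ are negligibly close for $k\le t\le n^\alpha$. A union bound over $t$ completes the proof.
\end{proof}

\subsection{Reduction of the growth rate to linear signal energies}

We consider two statistics, both with $T\le2K$: $F=\log\nu_T$ in a network run, and $F=\widehat C_{TT}$ in a linear run. For the second, $\E_WF=Z_{n,T}$. Let $F^{\rm ff}$ be the same statistic when each step uses an independent weight matrix.

Index the columns of a run by $\jj=(s,j)$, where $s$ is the time since that run began. Write $|\jj|=s$ and $\jj-m=(s-m,j)$. Set $\kappa_\jj=\kappa_j$ in a network run and $\kappa_\jj=1$ in a linear run.

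Let $\tau_\jj$ be the derivative of the infinite-width value of $F$ with respect to the variance of the $j$th argument of $f^{(s)}$. It is zero for $s\ge T$. For $s<T$, it equals $1$ in the linear run. In the network run, $\tau_{s,1}=br^{T-1-s}$ and $\tau_{s,2}=\mathbf 1_{s=T-1}$, and the derivative with respect to the covariance of the two arguments is zero. Define
\[
e_m(F)=\sum_{|\jj|\ge m}\tau_\jj\,\kappa_\jj^{2m}.
\]

\begin{lemma}\label{lem:cov}
Any two such statistics $F,F'$ satisfy $\E F=\E F^{\rm ff}+\tO(n^{-3/2})$ and
\[
n^2\Cov(\E_WF,\E_WF')=2\sum_{m\ge0}e_m(F)e_m(F')+\tO(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Concatenate the run of $F'$ with the run of $F$, in this order. The two are independent given $W$, so the covariance in the statement equals $\Cov(F,F')$. Let $\mathcal H$ be generated by the part of $\omega$ that belongs to the first run. Let $M$ have blocks $M_{su}=G_s^\top G_u/n-\mathbf 1_{s=u}I$, so that $M=\tO(n^{-1/2})$.

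\emph{One step.} Fix a time $t$ in the second run, and write $R=R(\widehat C)$, $C_t=\widehat C_{tt}$ and $o_t=(R_{st})_{s<t}$. By \eqref{eq:lin}, $o_t=\tO(n^{-1/2})$. We have $WX_t=G_tR_{tt}+Y$, where $Y=\sum_{s<t}G_sR_{st}=\tO(n^{-1/2})$ is determined by the past. Moreover,
\begin{equation}\label{eq:extra}
R_{tt}^2+Y^\top Y/n=C_t+o_t^\top Mo_t .
\end{equation}

Let $H(S)=\E[f^\top f]$ for a row argument with law $\N(0,S)$. Given the past, $C_{t+1}$ is an average of independent row contributions. By (A1), the mean and the covariance of the $i$th contribution are even functions of the row $Y_i$. By the heat equation, the mean equals $H(N_t(R_{tt}^2+Y_i^\top Y_i)N_t)+O(|Y_i|^4)$. Averaging over $i$ and using \eqref{eq:extra} shows that the conditional mean of $C_{t+1}$ is
\[
H\bigl(N_t(C_t+o_t^\top Mo_t)N_t\bigr)+\tO(n^{-2}).
\]
Its conditional covariance is $V(C_t)/n+\tO(n^{-2})$, where $V(C_t)$ is the covariance of $f^\top f$ under $\N(0,N_tC_tN_t)$. Its third and fourth central moments are $\tO(n^{-2})$.

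\emph{Telescoping.} Write $\Phi_0(C_t)=H(N_tC_tN_t)$ for the diagonal part of $\Phi$. At the final time, let $u^0$ be the function of the Gram block that defines $F$, and let $u^1=0$. Define backwards in time
\[
u^0_t=u^0_{t+1}\circ\Phi_0,\qquad
u^1_t=u^1_{t+1}\circ\Phi_0+\tfrac12\bigl\langle(\nabla^2u^0_{t+1})\circ\Phi_0,\ V\bigr\rangle,\qquad u_t=u_t^0+u_t^1/n .
\]
Near $I$, the map $\Phi_0$ is a holomorphic contraction or the identity. So these functions and their derivatives of fixed order are at most $L^{O(1)}$ on a fixed neighborhood of $I$. Taylor's formula and the one-step estimates give
\[
\E[u_{t+1}(C_{t+1})\mid\text{past}]=u_t(C_t)+\sum_{\jj\text{ at time }t}\tau_\jj\,(o_t^\top Mo_t)_{\jj\jj}+\tO(n^{-2}).
\]
With independent weight matrices, the same calculation holds with $o_t=0$. The start of the second run is independent of $\mathcal H$. Summing over $t$ therefore yields
\begin{equation}\label{eq:cond}
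\E[F\mid\mathcal H]=\E F^{\rm ff}+\sum_\jj\tau_\jj\sum_{\ii,\ii'}\E[R_{\ii\jj}M_{\ii\ii'}R_{\ii'\jj}\mid\mathcal H]+\tO(n^{-2}).
\end{equation}
Here $\jj$ ranges over the second run, and $\ii,\ii'$ range over all columns at times before that of $\jj$. The sum is $\tO(n^{-3/2})$, which proves the first claim.

\emph{Covariance.} Multiply \eqref{eq:cond} by $F'-\E F'=\tO(n^{-1/2})$ and take expectations. By \eqref{eq:lin}, at a cost of $\tO(n^{-5/2})$, we may replace $F'-\E F'$ by its part $F_1'$ that is linear in $\mathcal E(I)$. At the same cost, we may replace $R_{\ii\jj}$ by
\[
R^1_{\ii\jj}=\sum_{0\le m\le|\ii|\wedge|\jj|}(\kappa_\ii\kappa_\jj)^m\,\mathcal E(I)_{\ii-m,\,\jj-m}.
\]
All four factors are now centered averages over i.i.d.\ rows. Their mixed moment is the sum over the three pairings, up to $\tO(n^{-3})$.

The entries of a row of $(X_t(I))_t$ are centered, have identity covariance, and are independent across times. Consequently
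\[
\E[F_1'R^1_{\ii\jj}]=0,\qquad
n\,\E[R^1_{\ii\jj}R^1_{\ii'\jj}]=\mathbf 1_{\ii=\ii'}\sum_{m\le|\ii|\wedge|\jj|}(\kappa_\ii\kappa_\jj)^{2m}.
\]
Finally, $\E[f^\top f\,(y_i^2-1)]=2\,\partial H/\partial S_{ii}$ at $S=I$. Hence $n\,\E[F_1'M_{\ii\ii}]$ equals $2\tau_\ii(F')$ when $\ii$ is in the first run, and it is zero otherwise. Summing over $\ii$ and $\jj$ gives the formula.
\end{proof}

\begin{proposition}\label{prop:rate}
The following hold.
\begin{itemize}
\item[(a)] Uniformly for $K<T\le2K$, we have $\|n\,\E_W\log\nu_T-\mu-\Xi_n(W)\|_{L^2}\le L^{O(1)}n^{-1/4}$.
\item[(b)] $\Xi_n(W)\Rightarrow\N(0,\varsigma^2)$.
\item[(c)] For $T\in\{K,2K\}$, we have $n\Var(\log Q_T\mid W)=\beta T+O_P(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Up to negligible errors, $e_m(\log\nu_T)=\kappa_2^{2m}+\theta\kappa_1^{2m}$. For the linear run of length $l$, we have $e_m=(l-m)_+$. Since
\[
(1-s)^2\sum_{l\ge1}s^{l-1}(l-m)_+=s^m\qquad(0\le s<1),
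\]
all coefficients $e_m$ of the combination $\E_W\log\nu_T-\sum_{l\le k}c_lZ_{n,l}$ are negligible. By Lemma~\ref{lem:cov} and bilinearity, this combination has variance $\tO(n^{-5/2})$. The lemma also gives $\E Z_{n,l}=1+\tO(n^{-3/2})$, and it reduces the mean of $\log\nu_T$ to the case of independent weights.

In that case, given the past, the argument of $f$ is Gaussian with variances $1+\epsilon_t$ and $1$ and covariance $\varrho_t$, where $\epsilon_t,\varrho_t=\tO(n^{-1/2})$. Gaussian regression gives
\[
\E[\epsilon_{t+1}\mid\text{past}]=A(1+\epsilon_t)-1,\qquad
\E[\nu_{t+1}\mid\text{past}]=B(1+\epsilon_t)+2\varrho_t^2B'(1+\epsilon_t).
\]
To first order, $\epsilon_t$ and $\varrho_t$ are autoregressions with coefficients $r$ and $r_\times$. For $t\ge K$, up to errors $\tO(n^{-3/2})$, we therefore have
\begin{gather*}
\E\epsilon_t^2=\frac{\Var(f_1^2)}{n(1-r^2)},\qquad
\E\varrho_t^2=\frac{\E[f_1^2f_2^2]}{n(1-r_\times^2)},\qquad
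\E\epsilon_t=\frac{A''(1)}{2(1-r)}\E\epsilon_t^2,\\
\E\log\nu_{t+1}=b\,\E\epsilon_t+\tfrac12B''(1)\E\epsilon_t^2+2b\,\E\varrho_t^2-\tfrac12\Bigl(b^2\E\epsilon_t^2+\frac{\Var(f_2^2)}n\Bigr).
\end{gather*}
The last expression is $\mu/n$ by \eqref{eq:mu}.

(b) For traces of fixed polynomials in $W$ and $W^\top$, all joint cumulants of order at least three tend to zero~\cite{red}. Together with Lemma~\ref{lem:cov}, this shows that any finite family of the variables $n(Z_{n,l}-1)$ has a centered Gaussian limit with covariances $2\sum_m(l-m)_+(l'-m)_+$. By the same lemma, the terms of $\Xi_n$ with $l>l_0$ have total $L^2$ norm $O(\sum_{l>l_0}|c_l|l^{3/2})+o(1)$. Let $l_0\to\infty$ and use the identity in (a).

(c) By \eqref{eq:lin} and \eqref{eq:diag}, $\log Q_T=\ell+\tO(n^{-1})$, where
\[
\ell=\sum_{s=0}^T\Bigl(\bigl(\mathcal E(I)_{ss}\bigr)_{22}+\theta(1-r^{T-s})\bigl(\mathcal E(I)_{ss}\bigr)_{11}\Bigr).
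\]
The summands are independent and centered, so $n\E\ell^2=\beta T+O(1)$. In a concatenation of two network runs, the two versions of $\ell$ are independent. Hence $\E_W[(\log Q_T)^2]$ has variance $\tO(n^{-5/2})$. Lemma~\ref{lem:cov} gives $\|\E_W\log Q_T\|_{L^2}=\tO(n^{-1})$. These estimates prove (c).
\end{proof}

\subsection{From short runs to polynomial depth}\label{app:mart}

Define the following functions of $W$:
\[
\rho_1=\frac{\E_WQ_{2K}}{\E_WQ_K},\qquad \rho_2=\frac{\E_WQ_{2K}^2}{\E_WQ_K^2},\qquad \mathsf b=\frac{\rho_2}{\rho_1^2}-1 .
\]
For $T\le2K$ and $p=1,2$, the bound $\log Q_T=\tO(n^{-1/2})$ gives
\[
\log\E_WQ_T^p=p\,\E_W\log Q_T+\tfrac12p^2\Var(\log Q_T\mid W)+\tO(n^{-3/2}).
\]
So $\rho_1=1+\tO(n^{-1/2})$ and $\mathsf b=\tO(n^{-1})$, and Proposition~\ref{prop:rate} yields
\begin{equation}\label{eq:rho}
\mathsf b=\frac Kn\bigl(\beta+o_P(1)\bigr),\qquad
\log\rho_1-\frac{\mathsf b}2=\frac Kn\bigl(\mu+\Xi_n(W)+o_P(1)\bigr).
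\end{equation}

Write $t=t_0+NK$ with $K\le t_0<2K$, and put $\Q_j=Q_{t_0+jK}$. Let $\E_j$ be expectation given $W$ and the trajectory up to time $t_0+jK$. Fix $\epsilon=1/(10\alpha)$, put $\delta=n^{-1/2+\epsilon}$, and fix an even integer $p>(\alpha+1)/\epsilon$.

\paragraph{The trajectory stays regular.} Call the index $j$ \emph{good} if:
\begin{itemize}
\item[(1)] the conclusion of Proposition~\ref{prop:forget} holds at time $t_0+jK$ for $\psi=Q_{2K}$, $Q_{2K}^2$ and $(Q_{2K}-Q_K)^p$;
\item[(2)] $W$ satisfies the $\tO$ bounds above, and also $\E_W(Q_{2K}-Q_K)^p\le L^{O(1)}n^{-p/2}\,\E_WQ_K^p$;
\item[(3)] $\Q_j>0$ and $\E_j(\Q_{j+1}/\Q_j-1)^p\le\delta^p$.
\end{itemize}
Outside an event of negligible probability, (1) and (2) hold for all $j\le N$, and (3) holds for $j=0$ by \eqref{eq:lin}. If $j$ is good, apply (1) to the current signal, rescaled to norm $\sqrt n$. This gives
\begin{equation}\label{eq:next}
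\E_j(\Q_{j+2}-\Q_{j+1})^p\le L^{O(1)}n^{-p/2}\,\Q_j^p .
\end{equation}
By Markov's inequality, with conditional probability $1-L^{O(1)}n^{-\epsilon p}$ we have both $\Q_{j+1}\ge\Q_j/2$ and $\E_{j+1}(\Q_{j+2}-\Q_{j+1})^p\le(\delta\Q_j/2)^p$. These imply (3) for $j+1$. Thus all $j\le N$ are good with probability tending to one. We stop the martingales below at the first index that is not good.

\paragraph{The martingale.} Put
\[
U_j=\E_j\Q_{j+1},\qquad V_j=\E_j(\Q_{j+1}-U_j)^2,\qquad \Delta_j=\frac{U_{j+1}}{\E_jU_{j+1}}-1 .
\]
The $\Delta_j$ are martingale differences. For good $j$, condition (3), \eqref{eq:next} and Jensen's inequality give
\begin{equation}\label{eq:moments}
U_j/\Q_j=1+O(\delta),\quad V_j\le\delta^2\Q_j^2,\quad \E_j\Delta_j^p=O(\delta^p),\quad \E_jV_{j+1}^2=O(\delta^4\Q_j^4).
\end{equation}
By (1), up to negligible relative errors,
\begin{equation}\label{eq:eigen}
\E_jU_{j+1}=\rho_1U_j,\qquad \E_j\bigl[U_{j+1}^2+V_{j+1}\bigr]=\rho_2\bigl(U_j^2+V_j\bigr).
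\end{equation}
Dividing the second identity by the square of the first gives
\[
\E_j\Delta_j^2=\mathsf b+\frac{V_j-\E_jV_{j+1}}{\Q_j^2}+O(\delta^3).
\]
Sum over $j<N$. By \eqref{eq:moments}, replacing $\E_jV_{j+1}$ by $V_{j+1}$ adds a martingale of size $O_P(\sqrt N\delta^2)$. Replacing $V_{j+1}/\Q_j^2$ by $V_{j+1}/\Q_{j+1}^2$ costs $O_P(N\delta^3)$. The resulting sum telescopes. Also, $\sum_j(\Delta_j^2-\E_j\Delta_j^2)=O_P(\sqrt N\delta^2)$. Since $t\ge n^{10\epsilon}$, all these errors are $o_P(t/n)$. Hence
\begin{equation}\label{eq:qv}
\sum_{j<N}\E_j\Delta_j^2=N\mathsf b+o_P(t/n),\qquad \sum_{j<N}\Delta_j^2=N\mathsf b+o_P(t/n).
\end{equation}

By \eqref{eq:moments}, $\max_j|\Delta_j|\le1/2$ with probability tending to one, and $\sum_j|\Delta_j|^3=O_P(N\delta^3)$. Multiply the relations $U_{j+1}=(1+\Delta_j)\E_jU_{j+1}$, use \eqref{eq:eigen} and \eqref{eq:qv}, and take logarithms. Since $\log U_0$ and $\log(U_N/\Q_N)$ are $O_P(\delta)$, we obtain
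\[
\log Q_t=N\Bigl(\log\rho_1-\frac{\mathsf b}2\Bigr)+\sum_{j<N}\Delta_j+o_P(t/n)+O_P(\delta).
\]
By \eqref{eq:rho} and $\delta=o(\sqrt{t/n})$, this is \eqref{eq:main} with $\zeta_{n,t}=\sqrt{n/t}\sum_j\Delta_j+o_P(1)$.

\paragraph{The limit law.} A martingale array converges to $\N(0,\beta)$ if its summed conditional variances tend to $\beta$ and its summed conditional third absolute moments tend to zero, both in probability~\cite{hh}. Here the first condition follows from \eqref{eq:rho} and \eqref{eq:qv}. The second holds because $(n/t)^{3/2}N\delta^3\le n^{3\epsilon}t^{-1/2}\to0$. The martingale property and both conditions persist after conditioning on any $W$-measurable events whose probabilities are bounded below. So $\zeta_{n,t}$ is asymptotically independent of $\Xi_n(W)$. Proposition~\ref{prop:rate}(b) completes the proof of Theorem~\ref{thm:main}.

It remains to prove \eqref{eq:sub} for $t\le n^{1/4}$. For $t\le2K$ it follows from \eqref{eq:lin}. Otherwise take $\alpha=4$. The proof that all indices are good used no lower bound on $t$, and condition (3) gives $\log Q_t=O_P(N\delta)=o_P(1)$. \qed

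\section{Proof of Proposition~\ref{prop:models}}\label{app:models}

For a gated linear recurrence, take $\phi=\tanh$ and $\sigma=1$. Since $g=0$, we have $r=r_\times=b=0$, so $\varsigma^2\ge2$. The states $h^{(t)}$, $t\ge1$, are i.i.d.\ and independent of $W$, which gives (A3). This proves part (a). From now on, $\phi=\tanh$ and $\gamma=g\phi'$, and (A1) is clear.

\subsection{Stability and positivity of $\varsigma$}

For $z\sim\N(0,q)$, write $a(q)=\E\phi(z)^2$ and $d(q)=\E\phi'(z)^2$. Gaussian integration by parts gives
\[
r=g^2a'(q)=\frac{g^2}q\E[z\phi\phi']=g^2\E[\phi'^2+\phi\phi''],\qquad r_\times=\frac r{\sqrt\chi},\qquad b=g^2a\,\frac{d'(q)}{d(q)} .
\]
Since $0\le z\phi\phi'\le\phi^2$, the ratio $a(q)/q$ is nonincreasing. Hence $q$ is unique, and $0<r\le g^2a/q<1$. Since $\phi\phi''\le0$, we have $r\le\chi$, and so $0<r_\times\le\sqrt r<1$. This proves (A2).

Next, $\phi'^2=(\phi-\phi^3/3)'$, so $qd(q)=\E[z(\phi-\phi^3/3)]$. With $u=\tanh z$,
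\[
\frac{z(\phi-\phi^3/3)}{\phi^2}=\Bigl(1-\frac{u^2}3\Bigr)\sum_{j\ge0}\frac{u^{2j}}{2j+1}=1+\sum_{j\ge1}\frac{4(j-1)}{3(4j^2-1)}u^{2j},
\]
which increases with $|z|$. The ratio $qd(q)/a(q)$ is the mean of this function under the density proportional to $\phi(z)^2e^{-z^2/2q}$. Under that density, $|z|$ increases stochastically with $q$, so the ratio is nondecreasing. Therefore
\[
r-b=g^2a\,\bigl(\log(a/d)\bigr)'\le g^2a/q<1 .
\]
It follows that $1+\theta>0$ and $\varsigma^2\ge2(1+\theta)^2>0$.

\subsection{Mixing of the hidden state}

At $\chi=1$, the mean-field distance between two copies with the same inputs does not contract at a geometric rate. We obtain a strict contraction by first moving part of the input noise to the other side of $W$.

\paragraph{Splitting the noise.} Outside an event of negligible probability, $\|W\|\le3$ and every diagonal entry of $WW^\top$ is $1+o(1)$. Work on this event, which depends only on $WW^\top$. Put $s=\sigma/(6g)$ and $\sigma_1=\sigma/\sqrt2$. Given $W$, the input $\sigma x^{(t+1)}$ has the law of
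\[
sgWx_t'+\eta_t+\sigma_1x_t'',\qquad \eta_t\sim\N\bigl(0,\ \sigma_1^2I-s^2g^2WW^\top\bigr),
\]
where $x_t',x_t''$ are standard Gaussian and the three vectors are independent. With $Y_t=h^{(t)}+sx_t'$, the dynamics becomes
\[
m_t=gWY_t+\eta_t,\qquad Y_{t+1}=\phi(m_t+\sigma_1x_t'')+sx'_{t+1}.
\]

For a scalar $m$, let $F(m,y)$ be the distribution function of $Y=\phi(m+\sigma_1x'')+sx'$. Let $\Theta(m,\cdot)$ be the increasing map that transports $\N(0,1)$ to this law. The chain can then be realized coordinatewise as $Y_{t+1}=\Theta(m_t,u_t)$, with standard Gaussian $u_t$. We have $|\Theta(m,u)-su|\le1$, and
\[
\partial_m\Theta=-\frac{\partial_mF}{\partial_yF}=\E\bigl[\phi'(m+\sigma_1x'')\mid Y=\Theta(m,u)\bigr]
\]
is bounded and continuous. Put $\mathsf v(m)=\E_u(\partial_m\Theta)^2$ and $q_1=q-\sigma_1^2$. We will show that (A3) follows from
\begin{equation}\label{eq:mixcond}
g^2\,\E\mathsf v(m)<1\quad\text{and}\quad g^2\,\E[m^2\mathsf v(m)]/q_1<1,\qquad m\sim\N(0,q_1).
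\end{equation}

\paragraph{The range of \eqref{eq:mixcond}.} This is an open condition on $(g,\sigma)$. By the strict Jensen inequality, $\mathsf v(m)<\E\phi'(m+\sigma_1x'')^2$. For $z=m+\sigma_1x''$, the function $\E[m^2\mid z]$ increases with $|z|$, while $\phi'(z)^2$ decreases. Hence $\E[m^2\phi'(z)^2]\le q_1\E\phi'(z)^2$. Both left sides in \eqref{eq:mixcond} are thus strictly below $\chi$, and the condition holds whenever $\chi\le1$.

Now suppose $s\ge1$, and let $\varphi$ be the standard normal density. Integration by parts in $x''$ gives
\[
|\partial_mF|\le\frac1{\sigma_1s}\max_{|e|\le1}\varphi\Bigl(\frac{y-e}s\Bigr),\qquad\text{while}\qquad
\partial_yF\ge\frac1s\min_{|e|\le1}\varphi\Bigl(\frac{y-e}s\Bigr).
\]
So $\mathsf v(m)=\int(\partial_mF)^2/\partial_yF\,dy=O(\sigma^{-2})$ with an absolute constant. Hence \eqref{eq:mixcond} also holds for $g\le c_0\sigma$.

\paragraph{A uniform law of large numbers.} Start one copy $Y_t$ of the chain at time $0$, and a second copy $Y'_t$ from an independent initial state at time $1$. Use the same $\eta_t$ and $u_t$ in both, up to time $k$.

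Write $W=(WW^\top)^{1/2}O$. The matrix $O$ is Haar orthogonal and independent of $WW^\top$, the $\eta_t$, the $u_t$ and the initial states. Orthonormalize the $O(k)$ vectors $Y_t,Y_t'$ in order of appearance. Given the past, $O$ maps each new basis vector to a uniform unit vector orthogonal to the earlier images. The images therefore form a uniform frame, independent of the variables just listed. Represent this frame as $G(G^\top G)^{-1/2}$ with $G$ standard Gaussian, and put $\widetilde G=(WW^\top)^{1/2}G$. Outside an event of negligible probability, every $Y$ in the span of the iterates satisfies
\[
WY=\widetilde G\,\mathsf a(Y),\qquad \|\mathsf a(Y)\|^2=(1+o(1))\|Y\|^2/n,
\]
where $\mathsf a$ is a linear map.

Uniformly over $t\le k$ and bounded coefficient vectors $\mathsf a,\mathsf a'$, the empirical law of the rows of $(\widetilde G\mathsf a,\widetilde G\mathsf a',\eta_t,u_t)$ is within $o(1)$ of a centered Gaussian law in quadratic Wasserstein distance, again outside an event of negligible probability. In that law, the covariance of the first two coordinates is the Gram matrix of $\mathsf a,\mathsf a'$. The last two are independent of these and of each other, with variances $\sigma_1^2-s^2g^2$ and $1$.

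To see this, note that each row has this law up to $o(1)$, because the diagonal of $WW^\top$ is $1+o(1)$. Since $\|W\|\le3$, Gaussian concentration bounds by $e^{-cn}$ the probability of any fixed deviation of a Lipschitz average or a second moment. A net of the coefficient vectors has cardinality $e^{O(k)}$, and a union bound gives the claim.

\paragraph{Contraction.} For $a_t=\|Y_t\|^2/n-s^2$, the law of large numbers gives $a_{t+1}=a(g^2a_t+\sigma^2)+o(1)$. Since $a_0=a+o(1)$ and $|r|<1$, we get $a_t=a+o(1)$ uniformly in $t\le k$. The same holds for the second copy.

If the two copies have not met, write $m_t'-m_t=\epsilon\,\widetilde G\mathsf a'$ with $\|\mathsf a'\|=1$ and $\epsilon=g\|\mathsf a(Y_t'-Y_t)\|$. The law of large numbers gives
\begin{equation}\label{eq:ratio}
\frac{\|Y'_{t+1}-Y_{t+1}\|^2}{\|Y'_t-Y_t\|^2}
=g^2\,\E\Bigl[\Delta^2\Bigl(\int_0^1\partial_m\Theta(m+\tau\epsilon\Delta,u)\,d\tau\Bigr)^2\Bigr]+o(1).
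\end{equation}
Here $(m,\Delta)$ is a centered Gaussian pair independent of $u$, $\Delta$ has variance $1$, and both $m$ and $m+\epsilon\Delta$ have variance $q_1+o(1)$. The expectation is continuous in $\epsilon\ge0$ and in the covariance of the pair, and these range over a compact set. It is therefore enough to bound it when both variances equal $q_1$.
\begin{itemize}
\item If $\epsilon>0$, expand $\Theta(\cdot,u)$ in Hermite polynomials and use $1-\varrho^j\le j(1-\varrho)$ for $|\varrho|\le1$. This bounds the expectation by $\E\mathsf v(m)$.
\item If $\epsilon=0$, regress $\Delta$ on $m$. The expectation is then a convex combination of $\E\mathsf v(m)$ and $\E[m^2\mathsf v(m)]/q_1$.
\end{itemize}
By \eqref{eq:mixcond}, the ratio \eqref{eq:ratio} is at most some $\rho<1$ at every step. So $\|m_k-m_k'\|=O(\sqrt n\rho^{k/2})$ outside an event of negligible probability.

Given $W$, the vectors $\phi(m_k+\sigma_1x'')$ and $\phi(m_k'+\sigma_1x'')$ have the laws of $h^{(k+1)}$ and $h^{(k)}$. The total variation distance in (A3) is therefore at most $\E\min(1,\|m_k-m_k'\|/\sigma_1)$ plus a negligible term. This is negligible, which proves (A3). \qed

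\end{document}
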